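\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}

\title{On Instance-Optimal Learning of Almost-Trees with Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the reconstruction, from path queries, of a hidden acyclic graph that consists of a rooted tree on $n$ vertices and $k$ extra edges. For $k=1$, constant degree and height $h$, Janardhanan and Reyzin used $O(n\log^3 n+nh)$ queries, and Afshar and Goodrich improved this to $O(n\log n+nh)$. We give an algorithm for every $k$ and every maximum degree $d$ that makes $O(c(G)+k^2+dn\log n)$ queries in expectation, where $c(G)$ is the number of critical pairs of the hidden graph $G$. In the earlier setting this is never worse than $O(n\log n+nh)$, and it can be better by a factor of order $n/\log n$. For constant degree and $k=O(\sqrt{n\log n})$, the algorithm is optimal up to a constant factor on every individual graph, even against learners designed for that graph's isomorphism type. We prove that no algorithm has this property for any larger order of $k$. We also show that for $k\ge1$ the worst-case complexity is $\Theta(n\min\{n,dkh\})$ once $h$ exceeds a constant multiple of $\log_d n$.

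\keywords{Graph learning \and Path queries \and Instance optimality \and Partial orders.}
\end{abstract}

\section{Introduction}

In \textbf{query learning of graphs}, a learner knows the vertices of a graph and must recover its edges from as few experiments as possible. When the graph records ancestry or causation, a natural experiment tests whether one object descends from another. Such graphs are often close to trees without being trees. In a phylogeny, for example, each hybridization event contributes one extra edge.

We work in the model of Wang and Honorio~\cite{WH}. A \textbf{path query} names an ordered pair $(u,v)$ and reveals whether the hidden directed graph has a path from $u$ to $v$. Wang and Honorio learn rooted trees with $n$ vertices and maximum degree $d$ using $O(dn\log^2 n)$ expected queries. This was improved to $O(n\log n)$ for constant $d$ by Afshar et al.~\cite{AGMO}, and to $O(dn\log n)$ by Roychoudhury and Yadav~\cite{RY}. The problem is also a form of poset sorting, which was introduced by Faigle and Tur\'an~\cite{FT}. Daskalakis et al.~\cite{DKMRV} sort posets of width $w$ with $O(nw+n\log n)$ queries, but even a binary tree can have linear width.

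Janardhanan and Reyzin~\cite{JR} considered almost-trees, which are rooted trees with one extra edge. Their main theorem learns an almost-tree of constant degree and height $h$ with $O(n\log^3 n+nh)$ queries. They asked for an algorithm that handles several extra edges, with a bound in terms of their number. The best subsequent result we know of is due to Afshar and Goodrich~\cite{AG}. Still for one extra edge and constant degree, they give a randomized parallel algorithm with $O(n\log n+nh)$ queries, and a matching worst-case lower bound.

In this work, we allow any number $k$ of extra edges and we replace the term $nh$ by a quantity that is necessary on every graph. Section~\ref{sec:worst} answers the question of~\cite{JR} in the worst case, where the complexity is $\Theta(n\min\{n,dkh\})$. Our main contribution, in Section~\ref{sec:main}, is an algorithm that is given no parameters, never errs, and makes
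\[
O\big(c(G)+k^2+dn\log n\big)
\]
queries in expectation. Here $c(G)$ counts the critical pairs of $G$ (Definition~\ref{def:crit}). For constant degree, every graph $G$ requires $\Omega(c(G)+n\log n)$ queries, in the sense of Definition~\ref{def:opt}. The algorithm is therefore instance optimal for $k=O(\sqrt{n\log n})$, and we show that this is exactly the range in which instance optimality is possible. For an almost-tree of constant degree with $\ell$ sinks, our bound is at most $O(n\log n+\ell\min\{h,\ell\})$.

Several ingredients come from earlier work. Critical pairs are a standard tool of dimension theory~\cite{Trotter}, and their use in certifying an order is classical; see~\cite{FT} for recognition problems. Instance optimality is due to Fagin, Lotem and Naor~\cite{FLN}. We use the version in which the competitor knows the input up to relabeling~\cite{ABC,GKN}. The plan of first learning a spanning tree and then the remaining edges is from~\cite{JR}, and our first stage adapts the sampled separators of~\cite{AG,AGMO,RY}. The main new ingredient is the second stage. It spends $O(k^2)$ queries, beyond a constant multiple of the necessary ones, on the effects of edges it has not yet found.

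\section{Preliminaries}

Let $G=(V,E)$ be a directed acyclic graph with $|V|=n\ge 2$. We write $u\preceq v$ if $G$ has a path, possibly empty, from $u$ to $v$, and $u\prec v$ if in addition $u\ne v$. The query $(u,v)$ asks whether $u\preceq v$. Let $A(v)=\{u:u\preceq v\}$ and $D(v)=\{u:v\preceq u\}$. For another graph $H$ on $V$ we write $\preceq_H$, $A_H$ and $D_H$. The words minimal, maximal and least refer to $\preceq$, so a root is a least element.

The height $h$ is the length of a longest path, and $d$ is the maximum of in-degree plus out-degree. An edge $(u,v)$ is transitive if there is also a longer path from $u$ to $v$. Path queries cannot detect such edges~\cite{WH}, so we exclude them, as do~\cite{AG,JR}.

\begin{definition}[$k$-almost-tree]
A $k$-almost-tree is an acyclic graph without transitive edges that is the union of a spanning rooted directed tree and $k$ further edges. Once a spanning tree is fixed, the other $k$ edges are called cross edges.
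\end{definition}

Every rooted acyclic graph without transitive edges is a $k$-almost-tree for $k=|E|-n+1$. It is the transitive reduction of $\preceq$, so learning $\preceq$ is the same as learning $E$. From now on $G$ is such a graph.

\begin{definition}[extremal pair, critical pair]\label{def:crit}
Let $H$ be an acyclic graph on $V$. A pair $(u,v)$ with $u\not\preceq_H v$ is $H$-extremal if
\begin{itemize}
\item[(A)] $u'\preceq_H v$ for every $u'\prec_H u$, and
\item[(D)] $u\preceq_H v'$ for every $v'\succ_H v$.
\end{itemize}
A $G$-extremal pair of incomparable vertices is critical, and $c(G)$ is the number of critical pairs. A pair $(u,v)$ dominates $(x,y)$ in $H$ if $u\preceq_H x$ and $y\preceq_H v$.
\end{definition}

\begin{definition}[learner, instance optimality]\label{def:opt}
A learner is a randomized algorithm that, for every $k$ and every $k$-almost-tree on $V$, outputs the edge set with probability at least $2/3$. We let $\OPT(G)$ be the infimum, over learners, of the largest expected number of queries on a relabeling of $G$. A learner is instance optimal on a class if it makes $O(\OPT(G))$ expected queries on every $G$ in the class.
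\end{definition}

Thus the competitor may be tailored to the shape of $G$, but it must remain correct when the hidden graph has another shape. We next record some basic facts.

\begin{lemma}\label{lem:basic}
Let $G$ be a $k$-almost-tree with $\ell$ sinks, and let $H$ be acyclic.
\begin{enumerate}
\item[(i)] Every pair $(x,y)$ with $x\not\preceq_H y$ is dominated in $H$ by an $H$-extremal pair.
\item[(ii)] There are at most $c(G)+n$ pairs that are $G$-extremal.
\item[(iii)] $|A(v)|\le (k+1)(h+1)$ for every $v$.
\item[(iv)] $c(G)\le(\ell+2k)\min\{\ell+k,\ d(k+1)(h+1)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As long as (A) or (D) fails, replace the corresponding coordinate by a vertex that witnesses the failure. This terminates because $H$ is acyclic.

(ii) If $(u,v)$ is $G$-extremal and not critical, then $v\prec u$. By (A), $v$ is the greatest proper ancestor of $u$, so $u$ determines $v$.

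(iii) Fix a spanning tree. Each ancestor of $v$ lies on the tree path from the root to $v$, or on the tree path to the tail of a cross edge.

(iv) Let $(u,v)$ be critical. By (D), each child of $v$ has a second parent. At most $2k$ edges enter vertices of in-degree at least two, so there are at most $\ell+2k$ choices for $v$. Given $v$, the possible $u$ are minimal elements of $V\setminus A(v)$. They are pairwise incomparable, and a spanning tree has at most $\ell+k$ leaves, so there are at most $\ell+k$ of them. Each is also a child of a vertex of $A(v)$, so there are at most $d|A(v)|$ of them. \qed
\end{proof}

A minimal element of a set $W$ can be found with $|W|-1$ queries: scan $W$, and replace the current candidate whenever the next vertex reaches it. Maximal elements are found symmetrically. In particular, the root costs $n-1$ queries.

Call $U\subseteq V$ \emph{convex} if $u\preceq w\preceq v$ and $u,v\in U$ imply $w\in U$. A \emph{piece} is a convex set with a least element. The following procedure is used for trees in~\cite{AG,RY}.

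\begin{lemma}\label{lem:peel}
Given a piece $U$ and $z\in U$, we can find with $O(d|U|)$ queries the set $D(z)\cap U$, the children $z_1,z_2,\dots$ of $z$ in $U$, and the sets $D(z_i)\cap U$. Moreover, $U_i=(U\cap D(z_i))\setminus\bigcup_{j<i}D(z_j)$ is a piece with least element $z_i$.
\end{lemma}

\begin{proof}
Compute $W=(D(z)\cap U)\setminus\{z\}$. While $W\neq\emptyset$, find a minimal element $z_i$ of $W$, compute $D(z_i)\cap U$, and remove this set from $W$. A vertex $w$ with $z\prec w\prec z_i$ would lie in $U$ by convexity, and it could not have been removed without $z_i$. This contradicts minimality, so $z_i$ is a child of $z$. No child of $z$ reaches another, so every child in $U$ is found. There are at most $d$ iterations, each with at most $2|U|$ queries. Finally, intersecting a convex set with a set $D(\cdot)$, or removing such a set from it, preserves convexity. \qed
\end{proof}

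\section{Learnability results}

We first treat the worst case, which is simpler and shows why critical pairs matter. None of our algorithms is given $d$, $h$ or $k$. All of them store their answers, so no query is asked twice.

\subsection{Worst-case bounds}\label{sec:worst}

\begin{lemma}\label{lem:flip}
Let $(u,v)$ be a critical pair of $G$. There is a rooted acyclic graph $G_{uv}$ without transitive edges, with edge set contained in $E\cup\{(u,v)\}$, whose answers differ from those of $G$ only on the query $(u,v)$. An algorithm that is correct with probability at least $2/3$ on both graphs asks $(u,v)$ with probability at least $1/3$ when run on $G$.
\end{lemma}

\begin{proof}
Add the single pair $(u,v)$ to $\preceq$. The result is transitive by (A) and (D), and antisymmetric because $u$ and $v$ were incomparable. It has the same least element. Let $G_{uv}$ be its transitive reduction. With the same coins, the runs on $G$ and $G_{uv}$ agree unless $(u,v)$ is asked. The probabilities that these runs output $E$ differ by at least $1/3$. \qed
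\end{proof}

\begin{theorem}\label{thm:worst}
A deterministic algorithm learns every $k$-almost-tree using $O(n\min\{n,d(k+1)h\})$ queries.

Conversely, let $n\ge12$, $d\ge3$, $k\ge1$ and $h\ge 6\lceil\log_{d-1}n\rceil+4$. Consider the almost-trees on $n$ vertices with at most $k$ cross edges, degree at most $d$ and height at most $h$. Any algorithm that is correct with probability at least $2/3$ on each of them makes $\Omega(n\min\{n,dkh\})$ expected queries on one of them.
\end{theorem}

\begin{proof}
For the upper bound we run the top-down tree algorithm of~\cite{AG}, but let descendant sets overlap. Find the root. Once $D(v)$ is known, apply Lemma~\ref{lem:peel} with $U=D(v)$ and $z=v$ to obtain all children of $v$ and their descendant sets. Each vertex is processed once. Since $\sum_v|D(v)|=\sum_v|A(v)|$, Lemma~\ref{lem:basic}(iii) bounds the cost by $O(dn(k+1)h)$. The cost is also at most $n^2$.

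For the lower bound we place copies of the caterpillar of~\cite{JR} in parallel. Put $\lambda=\lceil\log_{d-1}n\rceil$, $g=\lfloor h/2\rfloor$, and
\[
L=\min\{\lfloor n/12\rfloor,\ k(d-2)g\},\qquad p=\lceil L/(d-2)\rceil,\qquad j=\lceil p/g\rceil\le k.
\]
Take $j$ directed paths with $p$ vertices in total and at most $g$ vertices each. Attach $L$ pendant sinks to them, at most $d-2$ to each path vertex.

Let $R$ be a rooted tree with $j$ leaves, fewer than $2j$ vertices, out-degree at most $d-1$ and height at most $\lambda$. Add an edge from the $i$th leaf of $R$ to the start of the $i$th path. Add an edge from the end of the $i$th path to the $i$th leaf of a reversed copy of $R$. So far we have used at most $L+p+4j\le 6L\le n/2$ vertices. Arrange the rest in a $(d-1)$-ary tree, filled level by level from left to right, and hang it from the sink of the reversed copy. This bottom tree has at least $n/4$ leaves and height at most $\lambda$.

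The resulting graph $G$ has no transitive edges, $j-1$ cross edges, degree at most $d$, and height at most $3\lambda+g+2\le h$. If $u$ is a pendant sink and $v$ is a leaf of the bottom tree, then $(u,v)$ is critical. The graph $G_{uv}$ is in our class: it has at most $j$ cross edges, $u$ and $v$ have degree at most two, and paths through the new edge have length at most $\lambda+g+2$. By Lemma~\ref{lem:flip}, the expected number of queries on $G$ is at least $Ln/12=\Omega(n\min\{n,dkh\})$. \qed
\end{proof}

\subsection{Bounds for individual graphs}\label{sec:main}

The graphs just constructed are hard because they have many critical pairs. We now show that, for constant degree and $k=O(\sqrt{n\log n})$, critical pairs and the cost of sorting are the only obstacles.

\subsection*{Lower bound}

\begin{theorem}\label{thm:lower}
Every $k$-almost-tree $G$ satisfies
\[
\OPT(G)\ge\max\Big\{\frac{c(G)}{3},\ \frac16\Big(n\log_2\frac{n}{ed}-1\Big)\Big\}.
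\]
In particular, $\OPT(G)=\Omega(c(G)+n\log n)$ when $d=O(1)$.
\end{theorem}

\begin{proof}
The first bound follows by summing Lemma~\ref{lem:flip} over the critical pairs.

An automorphism of $G$ fixes the root, and it maps every other vertex to one of at most $d$ children of the image of its parent in a fixed spanning tree. Hence $G$ has $\Lambda\ge n!/d^n\ge(n/(ed))^n$ distinct relabelings. Suppose that a learner makes at most $q$ expected queries on each of them. By Markov's inequality, on each of them it is correct within $6q$ queries with probability at least $1/2$. For some choice of its coins, we obtain a binary decision tree of depth at most $6q$ that is correct on at least $\Lambda/2$ graphs. So $2^{6q}\ge\Lambda/2$. \qed
\end{proof}

\subsection*{Upper bound}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that reconstructs every $k$-almost-tree $G$ without error, using $O(c(G)+k^2+dn\log n)$ path queries in expectation.
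\end{theorem}

By Lemma~\ref{lem:basic}(iv), it has the following consequence in the setting of~\cite{AG,JR}.

\begin{corollary}
If $d,k=O(1)$ and $G$ has $\ell$ sinks, then $G$ can be learned with $O(n\log n+\ell\min\{h,\ell\})$ expected queries.
\end{corollary}

The theorem can give a large saving even when both $h$ and $\ell$ are linear in $n$. Take a path on $n/2$ vertices followed by a balanced binary tree, and add an edge between two leaves that are not siblings. In a critical pair $(u,v)$, the vertex $u$ is a child of an ancestor of $v$ with two children. Each $v$ has $O(\log n)$ such ancestors. So Theorem~\ref{thm:main} gives $O(n\log n)$, whereas $nh=\Theta(n^2)$.

The algorithm has two stages. The first finds a spanning tree of $G$ (Lemma~\ref{lem:tree}). The second is deterministic and finds the cross edges (Lemma~\ref{lem:cross}). Theorem~\ref{thm:main} follows by adding the bounds of these two lemmas.

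\subsubsection*{Finding a spanning tree.}

The separator search of~\cite{AG} uses the fact that few paths lead from the root to any vertex. We need a search with no such assumption. For a piece $U$ with $m=|U|\ge2$, let $\rho(w)=|D(w)\cap U|/m$.

Algorithm~\ref{alg:search} moves a candidate $z$ downwards while keeping $\rho(z)$ large. To \emph{screen} a vertex $w$, it asks $(w,x)$ for up to $s$ fresh independent uniform vertices $x\in U$. The vertex fails as soon as the negative answers outnumber the positive ones, and it passes if this never happens. Conditions are evaluated from left to right, stopping at the first that fails.

\begin{algorithm}
\caption{Search for a splitting vertex}\label{alg:search}
\begin{algorithmic}[1]
\Function{Search}{$U$}
\State $s\gets\lceil72\ln(20m)\rceil$; \ $z\gets$ the least element of $U$
\State draw a list $S$ of $s$ independent uniform vertices of $U$
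\State call $w$ \emph{large} if it reaches at least $s/4$ entries of $S$ \Comment{$s$ queries per check}
\For{$40s$ rounds}
\State draw $w\in U$ uniformly
\If{$z\prec w$ and $w$ is large} $z\gets w$ \EndIf
\EndFor
\For{$60m$ rounds, stopping once this loop has made $5400m$ queries}
\State draw $w\in U$ uniformly
\If{$z\prec w$, $w$ passes screening, and $w$ is large} $z\gets w$ \EndIf
\EndFor
\State \Return $z$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} makes $O(m)$ queries. With probability at least $3/5$, its output satisfies $\rho(z)\ge1/6$, and $\rho(w)<3/4$ for all $w\in U$ with $z\prec w$.
\end{lemma}

\begin{proof}
The number of queries is $O(s^2+m)=O(m)$.

We use the following observation for both loops. Fix $B\subseteq U$, and suppose that whenever the drawn vertex $w$ lies in $B$ and $z\prec w$, the candidate moves to $w$ with probability at least $p$. Let $J$ be the number of proper descendants of $z$ in $B$. It never increases. In a topological order of these $J$ vertices, each of the last $\lceil J/2\rceil$ has fewer than $J/2$ proper descendants in $B$. So a round more than halves $J$ with probability at least $pJ/(2m)$. For real $j>0$, the expected number of rounds with $2^ij\le J<2^{i+1}j$ is therefore at most $2m/(p2^ij)$. Summing over $i\ge0$, the expected number of rounds until $J<j$ is at most $4m/(pj)$.

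By Hoeffding's inequality and a union bound, with probability at least $1-2me^{-s/72}\ge9/10$ every $w\in U$ reaches a fraction of $S$ within $1/12$ of $\rho(w)$. Fix such a list $S$. Then large vertices have $\rho\ge1/6$, and all others have $\rho\le1/3$. The candidate $z$ is always large.

For the first loop, let $B$ be the set of large vertices, $p=1$ and $j=m/s$. By Markov's inequality, with probability at least $9/10$ the loop ends with $z$ having fewer than $m/s$ large proper descendants. Assume that it does.

Now consider the second loop without its query limit. Screening $w$ is a random walk that starts at $0$, steps up with probability $\rho(w)$, and fails on reaching $-1$. If $\rho(w)\ge3/4$, then $w$ is large, and it fails with probability at most $(1-\rho(w))/\rho(w)\le1/3$. Apply the observation with $B=\{w\in U:\rho(w)\ge3/4\}$, $p=2/3$ and $j=1$. With probability at least $9/10$, after $60m$ rounds $z$ has no proper descendant in $B$.

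It remains to account for the limit. A round costs at most one query plus twice the length of its screening. If $w$ is not large, the expected length is at most $1/(1-2\rho(w))\le3$. A large proper descendant of $z$ is drawn with probability less than $1/s$, and its screening has length at most $s$. So a round costs at most $9$ queries in expectation, and the limit is reached with probability at most $1/10$. The four failure probabilities sum to at most $2/5$. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
A spanning rooted tree $T\subseteq G$ can be found without error using $O(dn\log n)$ expected queries, for every $k$.
\end{lemma}

\begin{proof}
We find a spanning tree of a piece $U$, rooted at its least element, starting with $U=V$. The case $|U|=1$ is trivial. Otherwise let $z$ be the output of Algorithm~\ref{alg:search}, compute $U_1,U_2,\dots$ by Lemma~\ref{lem:peel}, and put $U_0=U\setminus D(z)$. These sets partition $U\setminus\{z\}$. Repeat with fresh randomness until all of them have size at most $5|U|/6$. By Lemma~\ref{lem:search}, the expected cost is $O(d|U|)$.

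If $U_0\ne\emptyset$, then $U_0$ is a piece with the same least element as $U$. In that case find a maximal proper ancestor $p$ of $z$ in $U$, using $O(|U|)$ queries. It lies in $U_0$, and $(p,z)\in E$ by convexity. Recurse on the nonempty sets $U_i$, and join the resulting trees by the edges $(z,z_i)$ and, if $U_0\neq\emptyset$, the edge $(p,z)$. The recursion has depth $O(\log n)$, and the pieces at each depth are disjoint. \qed
\end{proof}

\subsubsection*{Finding the cross edges.}

Fix the tree $T$. Let $X$ be the unknown set of endpoints of cross edges, so $|X|\le2k$.

The idea is to keep a hypothesis $H$ and to query its extremal pairs. A positive answer leads to a new vertex of $X$. A negative answer on a $G$-extremal pair is paid for by $c(G)+n$. The difficulty is that an $H$-extremal pair involving a vertex of $X$ need not be $G$-extremal, and the direct bound on the number of such pairs is $O(kn)$. To do better, we mark the vertices that occur in many negative answers and process them in depth-first order.

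The algorithm maintains a growing set $K$ of \emph{marked} vertices and a growing set $N$ of pairs that were answered negatively. Its hypothesis is
\[
H=T\cup\{(a,b)\in K\times K: a\prec b\}.
\]
Edges of $H$ need not be edges of $G$, but $u\preceq_H v$ implies $u\preceq v$. A pair $(x,y)$ is \emph{settled} if $x\preceq_H y$ or if some pair of $N$ dominates it in $H$. Otherwise it is \emph{open}. Settled pairs remain settled, and $\preceq_H$ agrees with $\preceq$ on them. By Lemma~\ref{lem:basic}(i), an open pair is dominated by an $H$-extremal pair. That pair is also open, because domination is transitive.

We first show how to use a positive answer.

\begin{lemma}\label{lem:repair}
Given $u\preceq v$ with $u\not\preceq_H v$, a procedure \textsc{Repair}$(u,v)$ makes $O(d\log n)$ queries and marks two vertices of $X$, at least one of which was unmarked.
\end{lemma}

\begin{proof}
We first find $a\in D_T(u)$ such that $a\preceq v$ and no $T$-child of $a$ reaches $v$. Maintain a connected subtree $Y$ of $T$, initially $D_T(u)$, with two properties: its top vertex reaches $v$, and no vertex outside $Y$ whose $T$-parent is in $Y$ reaches $v$. Let $w$ be the deepest vertex of $Y$ with $|D_T(w)\cap Y|>|Y|/2$. If $w\not\preceq v$, remove $D_T(w)$ from $Y$. Otherwise query each $T$-child of $w$ against $v$. If none reaches $v$, take $a=w$. If a child $w'$ does, replace $Y$ by $Y\cap D_T(w')$. Each step costs at most $d+1$ queries, and either finds $a$ or halves $|Y|$.

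Next, use binary search on the tree path from the root to $v$ to find the first vertex $b$ with $a\preceq b$. Since $u\preceq_T a$ and $b\preceq_T v$, we have $a\not\preceq_H b$. In particular $a\ne b$, and $a$ and $b$ are not both marked. On a path from $a$ to $b$ in $G$, the first edge is not in $T$ by the choice of $a$, and the last edge is not in $T$ by the choice of $b$. So $a,b\in X$, and we mark both. \qed
\end{proof}

Let $T_K$ be the subtree of $T$ formed by the $T$-ancestors of marked vertices, including the marked vertices themselves. A path in $H$ uses only tree edges until it first meets $K$. Hence
\begin{equation}\label{eq:anc}
t\preceq_H z\ \text{ and }\ z\in K\quad\Longrightarrow\quad t\in T_K.
\end{equation}
Call a vertex of $T_K$ a \emph{junction} if it is marked or has at least two children in $T_K$. Let $C(K)$ be the set of children in $T_K$ of junctions. This set only grows as $K$ grows. All leaves of $T_K$ are marked, so there are at most $2|K|$ junctions. Mapping a vertex of $C(K)$ to the first junction at or below it is injective, so $|C(K)|\le2|K|$.

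The second stage makes all its queries through Algorithm~\ref{alg:test}.

\begin{algorithm}
\caption{Test an open $H$-extremal pair}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Test}{$u,v$}
\If{the query $(u,v)$ is answered positively}
\State \Call{Repair}{$u,v$}
\Else
\State add $(u,v)$ to $N$
\State mark each of $u,v$ that occurs in at least $\sqrt{|N|}$ pairs of $N$ \label{line:mark}
\EndIf
\Loop
\State query all pairs in $(K\cup C(K))\times K$ and update $H$ \label{line:update}
\If{one of these pairs $(t,z)$ has $t\preceq z$ and $t\not\preceq_H z$}
\State \Call{Repair}{$t,z$}
\Else
\State \Return
\EndIf
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inv}
Initially, and after every call of \textsc{Test}, the following holds: if $t\in T_K$, $z\in K$ and $t\preceq z$, then $t\preceq_H z$.
\end{lemma}

\begin{proof}
Initially $K=\emptyset$. Suppose that the statement fails after a call. Let $t'$ be the first vertex on the tree path from the root to $t$ with $t'\not\preceq_H z$. It is not the root, and its $T$-parent $p$ satisfies $p\preceq_H z$. If $p$ is unmarked, a path from $p$ to $z$ in $H$ starts with a tree edge $(p,p')$. Here $p'\ne t'$, and $p'\in T_K$ by~\eqref{eq:anc}. So $p$ is a junction whether or not it is marked, and $t'\in C(K)$. But $t'\preceq t\preceq z$, so \textsc{Test} could not have returned. \qed
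\end{proof}

Algorithm~\ref{alg:cross} chooses the order of the tests.

\begin{algorithm}
\caption{Find the cross edges}\label{alg:cross}
\begin{algorithmic}[1]
\Function{Complete}{$T$}
\State $K\gets\emptyset$; \ $N\gets\emptyset$; \ $H\gets T$
\While{some pair is open}
\If{some marked vertex $z$ is unvisited}
\State \Call{Visit}{$z$}
\Else
\State \Call{Test}{$u,v$} for any open $H$-extremal pair $(u,v)$ \Comment{free test}
\EndIf
\EndWhile
\State \Return the transitive reduction of $H$
\EndFunction
\Statex
\Procedure{Visit}{$z$}
\State declare $z$ visited
\While{some pair $(z,y)$ is open}
\State let $(u,v)$ be an $H$-extremal pair dominating $(z,y)$ in $H$
\State \Call{Test}{$u,v$} \Comment{row test}
\EndWhile
\While{some pair $(x,z)$ is open}
\State let $(u,v)$ be an $H$-extremal pair dominating $(x,z)$ in $H$
\If{$v$ is marked and unvisited}
\State \Call{Visit}{$v$}
\Else
\State \Call{Test}{$u,v$} \Comment{column test}
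\EndIf
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cross}
Given a spanning rooted tree $T\subseteq G$, Algorithm~\ref{alg:cross} returns $G$ after $O(c(G)+k^2+dn\log n)$ queries.
\end{lemma}

\begin{proof}
Each test enlarges $N$ or $K$, each repair enlarges $K$, and no vertex is visited twice. So the algorithm terminates. At that point all pairs are settled, so $\preceq_H$ equals $\preceq$ and the output is $G$.

Let $M$ be the final size of $N$, which is the number of negative tests, and let $\kappa$ be the final size of $K$. Consider a vertex marked in line~\ref{line:mark} of Algorithm~\ref{alg:test} while $M/4^{i+1}<|N|\le M/4^i$. It occurs in more than $\sqrt M/2^{i+1}$ of the first $\lfloor M/4^i\rfloor$ pairs of $N$, so there are at most $4\sqrt M/2^i$ such vertices. All other marked vertices lie in $X$. Summing over $i\ge0$ gives
\begin{equation}\label{eq:K}
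\kappa\le 2k+8\sqrt M.
\end{equation}
Over the whole execution, line~\ref{line:update} asks at most $3\kappa^2=O(k^2+M)$ distinct queries. By Lemma~\ref{lem:repair} there are at most $n$ repairs, so repairs and positive tests together cost $O(dn\log n)$. It remains to prove that $M=O(c(G)+n+k^2)$.

We use three properties of the order of the calls.
\begin{itemize}
\item[(P1)] If \textsc{Visit}$(z')$ starts while \textsc{Visit}$(z)$ is running, then $z\preceq_H z'$. This holds for a direct call by domination, and hence for all nested calls.
\item[(P2)] At the time of a column test, $D_H(v)=D(v)$ for every visited $v$. Indeed, recursive calls occur only in the second loop, so every visit that has started has completed its first loop.
\item[(P3)] Once \textsc{Visit}$(z)$ has returned, all pairs containing $z$ are settled. In particular, both vertices of a free test are unmarked.
\end{itemize}
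Assign each negative test $(u,v)$ to the first of the following types that applies. Marks and $H$ refer to the moment just before the test.

\smallskip
\emph{Type 1: $(u,v)$ is $G$-extremal.} No pair is tested twice, so Lemma~\ref{lem:basic}(ii) allows at most $c(G)+n$ such tests.

\smallskip
\emph{Type 2: $u$ or $v$ is an unmarked vertex of $X$.} A vertex is marked by the time it occurs in $\sqrt M$ or more pairs of $N$. So there are at most $2k(\sqrt M+1)$ such tests.

\smallskip
\emph{Type 3: a row test with $v\in X$, or a column test with $u\in X$.} After \textsc{Visit}$(z)$ makes a negative row test $(u,v)$, that pair dominates every $(z,y)$ with $y\preceq_H v$, at all later times. Hence the negative row tests of one visit have distinct second coordinates. Symmetrically, the negative column tests made by that visit itself have distinct first coordinates. There are at most $\kappa$ visits, so there are at most $4k\kappa$ tests of this type.

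\smallskip
\emph{Type 4: all remaining negative tests.} We show that there are at most $c(G)+n$ of these.

A tested pair $(u,v)$ is $H$-extremal. If $u\notin X$, the only parent of $u$ in $G$ is its $T$-parent, so (A) holds in $G$. If $v\notin X$, all children of $v$ in $G$ are $T$-children, so (D) holds in $G$. Condition (D) also holds in $G$ if $D_H(v)=D(v)$.

A free test of type 4 would have $u,v\notin X$ by (P3), and so would be of type 1. A column test of type 4 would have $u\notin X$, and $v$ would be outside $X$ or marked. If $v$ is marked, then it is visited, and (P2) applies. In both cases the test would be of type 1. So a test of type 4 is a row test. It has $v\notin X$, since it is not of type 3. It then has $u\in X$, since it is not of type 1, and $u$ is marked, since it is not of type 2.

Charge such a test to $(t,v)$, where $t$ is a minimal element of $A(u)\setminus A(v)$. This pair is $G$-extremal: (A) follows from minimality, and (D) is inherited from $(u,v)$ because $t\preceq u$. In particular $t\ne u$. Also $t\not\preceq_H u$, because otherwise condition (A) in $H$ would give $t\preceq v$. Since $u$ is marked and $t\preceq u$, Lemma~\ref{lem:inv} shows that
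\begin{equation}\label{eq:out}
t\notin T_K\quad\text{whenever a test is charged to }(t,v).
\end{equation}

Suppose that a test $(u,v)$ made by \textsc{Visit}$(z)$ and a later test $(u',v)$ made by \textsc{Visit}$(z')$ are both charged to $(t,v)$. Note that $t\preceq u\preceq_H z$. Consider the moment just before the later test.
\begin{itemize}
\item If \textsc{Visit}$(z)$ has returned, then $(t,z)$ is settled by (P3), so $t\preceq_H z$. Then $t\in T_K$ by~\eqref{eq:anc}, contradicting~\eqref{eq:out}.
\item If \textsc{Visit}$(z)$ is still running, then $z=z'$ or (P1) applies, so $u\preceq_H z'$. The later test dominates an open pair $(z',y)$, so $y\preceq_H v$. But then $(u,v)\in N$ dominates $(z',y)$, which is therefore not open.
\end{itemize}
Hence no $G$-extremal pair is charged twice, which proves the bound for type 4.

\smallskip
Adding the four bounds and using~\eqref{eq:K}, we obtain
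\[
M\le 2(c(G)+n)+8k^2+2k+34k\sqrt M.
\]
Since $34k\sqrt M\le M/2+578k^2$, it follows that $M\le4(c(G)+n)+O(k^2)$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Together with Theorem~\ref{thm:lower}, it gives instance optimality for constant degree whenever $k^2=O(n\log n)$. Our last theorem shows that no algorithm can extend this range. Its proof embeds in a caterpillar the problem of learning a partition from same-class queries, as studied in~\cite{RS}.

\begin{theorem}\label{thm:gap}
Let $n$ be sufficiently large and $1\le k\le n/4$. There is a family of $k$-almost-trees on $n$ vertices, of maximum degree $3$, such that every member $G$ has $\OPT(G)=O(n\log n)$, but every learner makes $\Omega(k\sqrt{n\log n})$ expected queries on some member.
\end{theorem}

\begin{proof}
Let $w=\lceil\sqrt{n\log n}\,\rceil$ and $m=k+w$, so that $n\ge2m+2$ for large $n$. Take a spine $b_1\to b_2\to\dots\to b_{n-m}$ and legs $a_1,\dots,a_m$, with edges $(b_j,a_j)$. Let $\chi:[m]\to[w]$ be a coloring with $\chi(j)=j$ for $j\le w$. For every $j>w$, add an edge to $a_j$ from the last earlier leg of the same color. Call the result $G_\chi$.

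In $G_\chi$ no leg reaches the spine, and $b_i\preceq a_j$ if and only if $i\le j$. Also, $a_i\preceq a_j$ if and only if $i\le j$ and $\chi(i)=\chi(j)$. Whenever a vertex has two parents, they are incomparable, so no edge is transitive. Thus $G_\chi$ is a $k$-almost-tree of maximum degree $3$, and distinct colorings give distinct edge sets.

We first bound $\OPT(G_\chi)$. A critical pair $(b_i,a_j)$ has $i=j+1$, and a critical pair $(a_i,b_j)$ has $j=n-m$. In a critical pair $(a_i,a_j)$ the colors differ, so $a_i$ is the first leg of its color and $a_j$ is the last leg of its color. Hence $c(G_\chi)\le 2m+w^2=O(n\log n)$.

A learner tailored to $G_\chi$ begins by finding a spanning tree, using Lemma~\ref{lem:tree}. If the hidden graph is a relabeling of $G_\chi$, this tree contains the spine, and every leg has depth at most $m<n-m-1$. So the spine is the path to the deepest vertex. Binary search on the spine then gives the index of each leg, and $\chi$ determines a guess $G'$. The learner queries all edges of $G'$ and all $G'$-extremal pairs. If the answers agree with $G'$, then transitivity and Lemma~\ref{lem:basic}(i) show that the hidden graph is $G'$. If any step fails, the learner queries all pairs. It is correct on every input, and it makes $O(n\log n)$ expected queries on relabelings of $G_\chi$.

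Now take any learner. Choose $\chi(w+1),\dots,\chi(m)$ independently and uniformly, and let $q$ be the expected number of queries on $G_\chi$. A query involves at most two legs, so some $a_j$ with $j>w$ is involved in at most $2q/k$ queries in expectation. Put $\tau=12q/k$. By Markov's inequality, with probability at least $1/2$ the learner is correct and involves $a_j$ in at most $\tau$ queries. Call this event $\mathcal E$.

Fix the coins and all colors except $\chi(j)$. Only the queries $(a_i,a_j)$ with $i<j$ and $(a_j,a_i)$ with $i>j$ depend on $\chi(j)$. Consider the reference run in which all these queries are answered negatively. Let $\Gamma$ be the set of colors $\chi(i)$ that appear in the first $\lfloor\tau\rfloor$ of them. If $\chi(j)\notin\Gamma$ and $\mathcal E$ occurs, then the actual run equals the reference run, whose output is correct for at most one value of $\chi(j)$. Therefore $1/2\le\Pr[\mathcal E]\le(\tau+1)/w$, which gives $q\ge k(w-2)/24$. \qed
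\end{proof}

\begin{corollary}
Fix $d\ge3$ and let $k=k(n)$. An instance-optimal learner exists for the almost-trees of degree at most $d$ with at most $k$ cross edges if and only if $k=O(\sqrt{n\log n})$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:lower} and~\ref{thm:main}. For necessity, apply Theorem~\ref{thm:gap} with $k'=\min\{k,\lfloor n/4\rfloor\}$ cross edges. On some graph in the class, any given learner exceeds $\OPT$ by a factor $\Omega(k'/\sqrt{n\log n})$. This factor is unbounded unless $k=O(\sqrt{n\log n})$. \qed
\end{proof}

\section{Open problems}

For constant degree and $\sqrt{n\log n}\le k\le n/4$, the best achievable ratio to $\OPT$ lies between $\Omega(k/\sqrt{n\log n})$ and $O(k^2/(n\log n))$. Replacing $k^2$ by $k\sqrt{c(G)}$ in Theorem~\ref{thm:main} would close this gap. We also do not know the best ratio when the degree grows with $n$. Finally, our second stage is sequential, and it is open whether the same number of queries suffices in polylogarithmically many rounds.

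\end{document}
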